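# Linear Optimization from Feasibility on the Same Matrix, with an Application to Generalized Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $n\times m$ matrix ($n\le m$) with $\nu$ nonzero entries and no zero column. We show that every linear program $\min\{c^Tx : Ax=b,\ x\ge 0\}$ can be solved exactly by solving $O(n\nu\log m)$ systems of the form $Ax=b,\ l\le x\le u$, and $O(mn\nu\log m)$ systems of the form $l\le A^Ty\le u$, the latter with certificates of infeasibility. The reduction is deterministic and strongly polynomial, and uses $\tilde O(m^3)$ further arithmetic operations per system. It never changes the matrix, and it involves no subdeterminant or condition number. Either kind of system alone also suffices, with $\tilde O(m^{11})$ calls.

When $A$ has at most two nonzeros per column, the first kind of system is a generalized flow problem without costs, and the second has two variables per inequality. Known algorithms for these systems then solve the uncapacitated generalized transshipment problem, with arbitrary supplies, demands and costs, in $\tilde O(m^4n+m^2n^4)$ operations. No interior point method is used.

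## 1. Introduction

In a *generalized network*, the flow on an edge is multiplied by a positive factor between the two ends of the edge. The uncapacitated generalized transshipment problem (UGT) asks for a cheapest flow that meets given supplies and demands. It is a linear program

$$(LP)\qquad \text{Minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ \ x\ge 0,$$

where $A\in R^{n\times m}$ has at most two nonzeros in each column. Its dual has two variables per inequality (TVPI).

For these matrices, feasibility was understood long before optimization. Megiddo [11] gave a strongly polynomial algorithm for TVPI systems in 1983. Cohen and Megiddo [3] used TVPI systems to approximate generalized circulations with nonnegative demands in strongly polynomial time, and asked for a strongly polynomial algorithm for UGT. Végh [17] settled the problem without costs; see also Olver and Végh [13]. UGT itself was settled in 2024 by Dadush, Koh, Natura, Olver and Végh [4], through an analysis of the central path that is specific to generalized networks.

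The usual reductions from optimization to feasibility did not help, because they turn the objective into a constraint and so destroy the structure of $A$. The method of Tardos [16] and its extension to real matrices [5] respect this structure, but their bounds depend on the subdeterminants or on a condition number of $A$. These quantities are unbounded in generalized networks.

We give a reduction that keeps the matrix and is valid for every real matrix. It solves $(LP)$ with $O(n\nu\log m)$ primal and $O(mn\nu\log m)$ dual feasibility problems on $A$, where $\nu$ is the number of nonzeros (Theorem 4.2). We also reduce the two feasibility problems to each other (Theorem 5.1). In particular, the strong polynomiality results of [17] and [4] both follow from that of [11], by an argument that uses no property of networks.

The reduction has two parts.

i. *Feasibility gives approximation.* A feasibility routine approximates a bottleneck objective $\max_e w_ex_e$ within a factor of 2 in $O(\nu\log m)$ calls, with no prior estimate of the optimum.

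ii. *Approximation gives an exact solution.* We maintain upper bounds on the coordinates of an optimal vertex and use some of them as bottleneck weights. Each round either shows that one of these bounds is loose, or makes a new bound tight within a factor of $2m$. The second outcome occurs at most $n$ times, although the algorithm does not learn which bounds are tight.

A strongly polynomial algorithm for general linear programming was recently announced by OpenAI [14], and its operation count has been lowered to $O(m^{50})$ [10]. Thus we do not enlarge the class of strongly polynomial problems. Our result is that any fast feasibility algorithms for a class of matrices give an optimization algorithm for that class at a small polynomial overhead. We know of no earlier reduction of this kind. For UGT the resulting bound is $\tilde O(m^4n+m^2n^4)$, which is compared with [4] in Section 6.

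Several ingredients are borrowed. Trading a sum for a maximum at the cost of a factor $m$ is the device of [3], used here in the opposite direction. The procedure of Subsection 3.2 is the circuit canceling method of Wallacher [18] and Wayne [19]. Proposition 3.3 is a multiplicative analogue of a lemma of Goemans (see [15]), and counting polynomials is used for a similar purpose in [14], as reported in [10]. Search on a logarithmic scale appears in [8], coordinate bounds as a measure of progress in [1], and TVPI systems as a means of skipping scales in [6].

Section 2 defines the feasibility problems. Section 3 gives the approximation procedures and Section 4 the exact algorithm. Section 5 shows that one feasibility routine suffices. Section 6 treats generalized networks, and Section 7 contains concluding remarks.

## 2. The feasibility problems

Unless stated otherwise, $1\le n\le m$, $m\ge2$, and $A$ has no zero column, so $m\le\nu\le mn$. The notation $\tilde O$ hides powers of $\log m$. Bounds $l_e$ and $u_e$ may be infinite.

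**Problem 2.1** [Primal feasibility]
Given $b,l,u$, find $x$ with $Ax=b$ and $l\le x\le u$, or report that none exists.

**Problem 2.2** [Dual feasibility]
Given $l,u$, find $y$ with $l\le A^Ty\le u$, or find a *certificate*: vectors $p,q\ge0$, vanishing on the infinite bounds, such that $A(p-q)=0$ and $p^Tl>q^Tu$.

We refer to instances of these problems as *primal calls* and *dual calls*. A routine that returns no certificates can be made to do so with at most $2m$ further calls. One removes bounds until the infeasible system is minimal, and then obtains $p,q$ from linear equations.

We count arithmetic operations and comparisons. A reduction is *strongly polynomial* if the numbers of calls and operations are polynomial in $m$ and, on rational input, all numbers have polynomial length. We assume that the answer to a call has length polynomial in the length of the call.

Denote
$$X=\{x\ge0 : Ax=b\},\qquad S=\{s\ge0 : s=c-A^Ty \text{ for some } y\}.$$
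For $x\in X$ and $s\in S$ we have $x^Ts=c^Tx-b^Ty$. Hence, if $x^*$ is optimal, then
$$x^*_es_e\ \le\ (x^*)^Ts\ \le\ x^Ts\qquad(e=1,\dots,m).\tag{1}$$
This also holds when $s=-A^Ty\ge0$ is a recession direction of $S$, because then $x^Ts$ is constant on $X$.

We use two standard operations, both of which keep lengths polynomial (see [7]).

*Purification* moves a point of a polyhedron to a minimal face without increasing a given linear function that is bounded below. It takes $O(mn^2)$ operations in $X$, or in a polyhedron with $O(m)$ constraints and $O(n)$ variables. It takes $O(m^3)$ operations with $O(m)$ constraints and variables.

*Decomposition* writes a point of $S$ as a nonnegative combination of at most $n+1$ vertices and extreme rays of $S$. It takes $O(mn^3)$ operations.

## 3. Obtaining an approximation

### 3.1. Bottleneck problems

Consider a system of $k$ inequalities
$$\Sigma(t):\qquad Gz\le h+th',$$
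where $h'\ge0$ and $t\ge0$. The system $\Sigma(\infty)$ omits the rows with $h'_i>0$. Denote by $t^*$ the least $t$ for which $\Sigma(t)$ is feasible, with $t^*=\infty$ if there is none. Let $N$ be $k$ plus the number of nonzeros of $G$.

**Theorem 3.1** *Let $0<\epsilon\le1$. Suppose a routine finds a solution of $\Sigma(t)$, or reports that there is none, for any $t\in[0,\infty]$. Then $O(N\log N+\log\epsilon^{-1})$ calls, each followed by at most one purification, suffice to show that $t^*=\infty$ or to find $t\le(1+\epsilon)t^*$ and a solution of $\Sigma(t)$.*

The coordinate $t$ is constant on each minimal face of the polyhedron $\{(z,t): Gz\le h+th',\ t\ge0\}$. We call these constants *critical values*. From a solution of $\Sigma(t)$, purification gives a critical value $v\le t$ and a solution of $\Sigma(v)$.

We would like to bisect on a logarithmic scale, but square roots are not available. The algorithm therefore collects a table $T$ of step sizes from the critical values that it meets.

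**Algorithm 3.2** [Approximate $t^*$]

i. Solve $\Sigma(\infty)$ and $\Sigma(0)$. Stop if $t^*=\infty$ or $t^*=0$. Otherwise, obtain a critical value $t_+$ from the solution of $\Sigma(\infty)$, and set $t_-=0$ and $T=\{2\}$.

ii. While $t_+\ge16t_-$, let $\rho$ be the largest element of $T$ with $\rho^4t_-\le t_+$, and solve $\Sigma(t)$ for $t=t_+/\rho^2$.

- If it is infeasible, set $t_-=t$.
- Otherwise, obtain a critical value $v\le t$ and let $\rho'=t_+/v$. If $(\rho')^8t_-\le t_+$, insert $\rho'$ into $T$. Then set $t_+=v$.

iii. Apply ordinary bisection to $[t_-,t_+]$ until $t_+\le(1+\epsilon)t_-$.

**Correctness.** Throughout, $t_-<t^*\le t_+$. Step iii makes $O(1+\log\epsilon^{-1})$ calls. The bound for step ii rests on the following proposition, in which the *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Proposition 3.3** *Let $P_1,Q_1,\dots,P_M,Q_M$ be integer polynomials in $D$ variables, of degree at most $d$ and norm at most $H$, where $d,H\ge1$. Suppose that at some $\theta\in R^D$ the numbers $r_i=P_i(\theta)/Q_i(\theta)$ are defined and satisfy $r_1\ge2$ and $r_{i+1}\ge r_i^2$. Then $M=O(D\log(2Dd)+\log\log(6H))$.*

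*Proof:* By induction, $r_j\ge2\prod_{i<j}r_i$. Hence the $2^M$ products $\prod_{i\in I}r_i$, for $I\subseteq\{1,\dots,M\}$, differ pairwise by a factor of at least 2. It follows that the $2^{2^M}$ sums of subfamilies of these products are distinct.

Multiply each sum by $\prod_iQ_i(\theta)\neq0$. The result is the value at $\theta$ of an integer polynomial of degree at most $Md$, whose coefficients have absolute value at most $(2H)^M$. These polynomials are distinct, since their values are. There are at most $(Md+1)^D$ monomials, and at most $(6H)^M$ choices for each coefficient. Therefore
$$2^M\le(Md+1)^D\,M\log_2(6H),$$
which gives the claim. ∎

*Proof of Theorem 3.1:* Let $\theta$ list the nonzero entries of $G,h,h'$. There are at most $2N$ of them. By Cramer's rule, a critical value is a quotient of integer polynomials in $\theta$ of degree at most $k+1$ and norm at most $(k+1)!$.

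In step ii, $t_+$ is a critical value, and each element of $T$ is 2 or a quotient of two critical values. A positive $t_-$ is a critical value divided by the square of an element of $T$. So the elements of $T$, and the finite values of $R=t_+/t_-$, are quotients of polynomials of degree at most $6(k+1)$ and norm at most $4((k+1)!)^6$. Let $M=O(N\log N)$ be the bound of Proposition 3.3 for such numbers.

Suppose $\rho'$ is inserted, and let $\tau$ be an earlier element of $T$. If $\tau\le\rho$, then $\tau^2\le\rho^2\le\rho'$. If $\tau>\rho$, then $\tau^4>R\ge(\rho')^8$, so $\tau>(\rho')^2$. Thus each element of $T$ is at least the square of the next smaller one, and $|T|\le M$.

Now consider an iteration without an insertion. If $\Sigma(t)$ is infeasible, $R$ becomes $\rho^2\le R^{1/2}$. Otherwise $R$ becomes $R/\rho'<R^{7/8}$. At most one such iteration starts with $R=\infty$, and $R$ never increases. Take the finite values of $R$ at the start of every sixth such iteration, in reverse order. Since $(7/8)^6<1/2$, they satisfy the hypothesis of Proposition 3.3. Hence step ii has $O(M)$ iterations. ∎

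The description of $t_+$, $t_-$ and $T$ in this proof also shows that all numbers have polynomial length.

For weights $w\ge0$, define the bottleneck values
$$\alpha(w)=\min_{x\in X}\max_e w_ex_e,\qquad \beta(w)=\min_{s\in S}\max_e w_es_e .$$
Each is the threshold $t^*$ of a system with $N=O(\nu)$, in which only the bounds depend on $t$.

**Corollary 3.4** *If $X\neq\emptyset$, then $O(\nu\log m)$ primal calls give $x\in X$ with $\max_ew_ex_e\le2\alpha(w)$. If $S\neq\emptyset$, then $O(\nu\log m)$ dual calls give $s\in S$ with $\max_ew_es_e\le2\beta(w)$.*

### 3.2. Reducing the duality gap

The next proposition is essentially that of [18, 19]. We include its short proof.

**Proposition 3.5** *Suppose $S\neq\emptyset$, and we are given $x\in X$ and $\Gamma>0$ such that $c^Tx$ exceeds the optimum by at most $\Gamma$. For every $j\ge1$, $O(nj)$ dual calls give $x'\in X$ and $s'\in S$ with $(x')^Ts'\le2^{-j}\Gamma$.*

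*Proof:* It suffices to treat $j=1$. Let $\eta=\Gamma/(2n)$. Purify $x$, so that it has at most $n$ positive coordinates. Use a dual call to look for $s\in S$ with $s_e\le\eta/x_e$ whenever $x_e>0$. If there is one, then $x^Ts\le\Gamma/2$.

Otherwise we receive $p,q\ge0$, where $p$ vanishes outside the support of $x$, such that
$$A(q-p)=0,\qquad c^T(q-p)<-\eta\sum_{e:x_e>0}p_e/x_e .$$
Since $S\neq\emptyset$, we have $p\neq0$. Scale the certificate so that $\max_ep_e/x_e=1$. Then $x+q-p$ belongs to $X$, and it is cheaper than $x$ by more than $\eta$. Replace $x$ by this point and repeat. There are at most $2n$ replacements. ∎

Every call is made at a vertex of $X$, so lengths do not accumulate.

## 4. An exact algorithm

The algorithm maintains upper bounds $\xi_e\in[0,\infty]$ on the coordinates of an optimal solution. It also maintains a set $C$ of *candidates*, which are the indices whose bounds may still be nearly tight. Denote by $\xi_C$ the vector that agrees with $\xi$ on $C$ and is zero elsewhere. A maximum over the empty set is zero.

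**Algorithm 4.1** [Solve $(LP)$]

i. Test whether $X$ and $S$ are nonempty. If either is empty, report that $(LP)$ is infeasible or unbounded, as appropriate. Otherwise set $\xi_e=\infty$ for all $e$, and $C=\emptyset$.

ii. Find $s\in S$ such that $g=\max_{e\in C}\xi_es_e$ is at most $2\beta(\xi_C)$.

iii. Use one primal call to look for $x\in X$ with $x_es_e\le g$ for all $e$.

iv. If $x$ exists and $g=0$, output $x$ and $s$ and stop.

v. If $x$ exists and $g>0$, apply Proposition 3.5 with $\Gamma=mg$ to obtain $x',s'$ with $(x')^Ts'<g/(4m)$. Remove from $C$ every $e$ with $\xi_es'_e>2m\,(x')^Ts'$. Go to step ii.

vi. If no such $x$ exists, find $x\in X$ with $\max_ex_es_e\le2\alpha(s)$, and purify it with respect to $c$. Decompose $s$ into vertices and extreme rays $v^1,v^2,\dots$ of $S$. For every $e$, set
$$\xi_e\leftarrow\min\Big(\xi_e,\ \min_{j:\,v^j_e>0}\frac{x^Tv^j}{v^j_e}\Big).$$
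Set $C=\{e:0<\xi_e<\infty\}$ and go to step ii.

**Theorem 4.2** *For every real $A$ as in Section 2, and all $b$ and $c$, Algorithm 4.1 solves $(LP)$ and its dual in at most $(n+1)(m+1)$ rounds. It makes $O(n\nu\log m)$ primal calls and $O(mn\nu\log m)$ dual calls. The remaining work is $\tilde O(m^3)$ operations per primal call, $\tilde O(mn^2)$ per dual call, and $O(mn^4)$ for all the decompositions. The reduction is strongly polynomial.*

**Correctness.** In step iv we have $x^Ts=0$, so the output is optimal. In step v we have $x^Ts\le mg$, so Proposition 3.5 applies.

To count the rounds, fix an optimal vertex $x^*$. By (1), every value assigned to $\xi_e$ is at least $x^*_e$. Call an index $e$ *accurate* if
$$x^*_e>0\quad\text{and}\quad\xi_e\le2m\,x^*_e .$$
The bounds never increase, so an accurate index stays accurate. There are at most $n$ accurate indices.

**Proposition 4.3** *Step v removes at least one candidate and no accurate index. Consequently, $C$ always contains all the accurate indices.*

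*Proof:* Since $s'\in S$, some $e\in C$ satisfies
$$\xi_es'_e\ \ge\ \beta(\xi_C)\ \ge\ g/2\ >\ 2m\,(x')^Ts',$$
and this index is removed. If $e$ is any removed index, then $s'_e>0$, and (1) gives
$$2m\,x^*_es'_e\le2m\,(x')^Ts'<\xi_es'_e .$$
So $e$ is not accurate. The bounds change only in step vi, and that step puts every accurate index into $C$. ∎

**Proposition 4.4** *Each execution of step vi creates a new accurate index.*

*Proof:* Let $e$ maximize $x^*_es_e$. The call in step iii failed, so
$$x^*_es_e\ \ge\ \alpha(s)\ >\ g .$$
Every $f\in C$ satisfies $x^*_fs_f\le\xi_fs_f\le g$. Hence $e\notin C$, and by Proposition 4.3, $e$ is not yet accurate. Moreover, $x^*_e>0$ and $s_e>0$.

Purification does not increase $x^Ts$, so
$$x^Ts\le2m\,\alpha(s)\le2m\,x^*_es_e .$$
Write $s=\sum_j\lambda_jv^j$ with $\lambda_j\ge0$. The new bound satisfies $\xi_ev^j_e\le x^Tv^j$ for every $j$. Summing with the weights $\lambda_j$ gives $\xi_es_e\le x^Ts$. Therefore $\xi_e\le2m\,x^*_e$. ∎

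*Proof of Theorem 4.2:* Step vi is executed at most $n$ times, and step v at most $m$ times in succession. This gives the bound on the number of rounds.

A round makes $O(\nu\log m)$ dual calls in step ii, one primal call in step iii, and $O(n\log m)$ dual calls in step v. An execution of step vi makes $O(\nu\log m)$ primal calls and one decomposition. The other operations are dominated by the purifications.

Only $\xi$ and $C$ are carried from one round to the next. A finite $\xi_e$ has the form $x^Tv/v_e$, where $x$ is a vertex of $X$ and $v$ is a vertex or an extreme ray of $S$. Its length is therefore bounded by a fixed polynomial in the input length. Each round is a composition of a constant number of procedures that keep lengths polynomial. ∎

## 5. One feasibility routine suffices

**Theorem 5.1** *Each of Problems 2.1 and 2.2 has a strongly polynomial reduction to the other. With a routine for either problem alone, $(LP)$ can be solved with $\tilde O(m^{11})$ calls and $\tilde O(m^{14})$ other operations.*

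The main step is to solve $Ax=b,\ x\ge0$ with dual calls. Here $A$ may have zero columns. We first check that $Ax=b$ has a solution. Let $K$ be the cone of nonnegative vectors $s=A^Ty$, and define $\varphi(A^Ty)=b^Ty$. Then $\varphi(s)=x^Ts$ for every $x\in X$. Whenever we meet $s\in K$ with $\varphi(s)<0$, we stop and report that $X$ is empty.

Denote the $e$-th unit vector by $\mathbf 1_e$. The algorithm may delete columns, and $m$ keeps its initial value. It starts with $\xi_e=\infty$ for all $e$, and $C=\emptyset$.

**Algorithm 5.2** [Primal feasibility from dual calls]

i. For each $e$, apply Theorem 3.1 with $\epsilon=1/2$ to the system
$$s=A^Ty,\qquad s\ge\mathbf 1_e,\qquad \xi_fs_f\le t\quad(f\in C).$$
Suppose some threshold is zero, and let $s$ be the solution for $t=0$. If $\varphi(s)>0$, go to step v. If $\varphi(s)=0$, delete column $e$ and repeat step i.

ii. From these computations, obtain for each $e$ a number $w_e\ge0$ and vectors $s^e\in K$ and $z^e$ such that
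$$s^e_e\ge w_e,\qquad\max_{f\in C}\xi_fs^e_f\le1,\qquad Az^e=0,\qquad z^e\ge\mathbf 1_e-2w_e\xi_C.\tag{2}$$

iii. By solving linear equations, find $\hat x$ minimizing $\sum_ew_e^2x_e^2$ subject to $Ax=b$. Let $r=\max_ew_e|\hat x_e|$ and $d_e=w_e^2\hat x_e$. If $r>n(m+1)$, go to step v with $s=\sum_es^e+d/r$.

iv. Let $\delta=1/(nm)$, and consider
$$\text{Minimize }\sum_{f\in C}q_f/\xi_f\quad\text{subject to}\quad A(p-q+\delta\xi_C)=b,\quad p,q\ge0,\tag{3}$$
where $q$ vanishes outside $C$. Use Proposition 3.5 to bring its duality gap below $\delta$. If the cost is then at most $\delta$, output $p-q+\delta\xi_C$ and stop. Otherwise let $s=-A^Ty$ for the dual solution $y$, remove from $C$ an index maximizing $\xi_fs_f$, and go to step i.

v. If this step has already been executed $n$ times, report that $X$ is empty and stop. Otherwise decompose $s$ into extreme rays $v^j$ of $K$. Whenever $v^j_e>0$, replace $\xi_e$ by $\min(\xi_e,\varphi(v^j)/v^j_e)$. Set $C=\{e:0<\xi_e<\infty\}$ and go to step i.

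**Proposition 5.3** *Algorithm 5.2 finds a point of $X$, or correctly reports that there is none, with $O(m^5\log m)$ dual calls.*

*Proof:* We first justify step ii. If the threshold for $e$ is infinite, the certificate for $t=\infty$ can be scaled to a vector $z^e\ge\mathbf 1_e$ with $Az^e=0$. Take $w_e=0$ and $s^e=0$.

Otherwise we have a solution $s$ for some $t>0$, and the system for $t/2$ is infeasible. Take $w_e=1/t$ and $s^e=s/t$. One more call gives $p,q\ge0$, with $q$ supported on $C$, such that $A(p-q)=0$ and $p_e>(t/2)\sum_fq_f/\xi_f$. Scale these so that $p_e=1$. Then $z^e=p-q$ satisfies (2).

Next we show that step v is always entered with
$$s\in K\quad\text{and}\quad\varphi(s)>n\max_{f\in C}\xi_fs_f.\tag{4}$$
This is clear when it is entered from step i. In step iii, optimality of $\hat x$ implies that $d$ lies in the row space of $A$. Since $|d_e|/r\le w_e\le s^e_e$, we have $s\in K$ and $\xi_fs_f\le m+1$ for $f\in C$. Also $\varphi(d)=\hat x^Td\ge r^2$ and $\varphi(s^e)\ge0$. Thus $\varphi(s)\ge r>n(m+1)$, which gives (4).

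In step iv, the point $\hat x+\sum_e|\hat x_e|z^e$ solves $Ax=b$ and is at least $-2mr\,\xi_C$. It yields a feasible solution of (3) whose cost is at most $m(\delta+2mr)=O(m^4)$. The optimum of (3) is nonnegative, and its matrix consists of columns of $A$ and their negatives. So Proposition 3.5 needs $O(n\log m)$ dual calls on $A$.

If the final cost is at most $\delta$, then $q\le\delta\xi_C$, and the output belongs to $X$. Otherwise the dual value $\delta\sum_{f\in C}\xi_fs_f-\varphi(s)$ is positive, where $s\in K$. Hence the removed index $f$ satisfies
$$0\le\varphi(s)<\xi_fs_f/n.\tag{5}$$

Suppose now that $X$ has a vertex $x^*$. A deleted column has $x^*_e=0$, and $\xi\ge x^*$ throughout. In this proof, call $e$ accurate if $x^*_e>0$ and $\xi_e\le nx^*_e$. By (5), no accurate index is removed, so $C$ contains all of them.

In step v, let $e$ maximize $x^*_es_e$. Then $x^*_es_e\ge\varphi(s)/n$, and (4) implies $e\notin C$. After the update, $\xi_e\le\varphi(s)/s_e\le nx^*_e$. Thus every $s$ satisfying (4) supplies a new accurate index, and step v is entered at most $n$ times. The report in that step is therefore correct.

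In all cases there are $O(mn)$ rounds, each with $O(m\cdot m^2\log m)$ calls. Lengths stay polynomial because the bounds $\xi_e$ are determined by extreme rays. ∎

*Proof of Theorem 5.1:* Consider an instance of Problem 2.1 in which $Ax=b$ is solvable. Let $I$ and $J$ index the finite lower and upper bounds. As $x$ ranges over the solutions of $Ax=b$, the vectors $((x-l)_I,(u-x)_J)$ form a translate of
$$W=\{(z_I,-z_J):Az=0\}.$$
We need a nonnegative point of this translate. Apply Proposition 5.3 to a matrix with independent rows whose kernel is $W$. (If $W$ is the whole space, the zero vector will do.)

The row space of this matrix consists of the pairs $(a,a')\in R^I\times R^J$ such that $a-a'$, after padding with zeros, lies in the row space of $A$. Bounds on $a$ and $a'$ amount to bounds on $a-a'$. So each dual call for the new matrix is one dual call for $A$. A certificate $p,q$ for the latter gives the certificate $(p_I,q_J),(q_I,p_J)$ for the former. Hence a primal call costs $O(m^5\log m)$ dual calls.

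For the converse, take a matrix $A'$ whose kernel is the row space of $A$. Apart from certificates and a translation of the bounds, passing from $A$ to $A'$ interchanges the two problems. Recovering certificates costs a factor of $O(m)$ on each side of the reduction. Hence a dual call costs $O(m^7\log m)$ primal calls. The stated totals follow from Theorem 4.2, since $n\le m$ and $\nu\le m^2$. ∎

## 6. Generalized networks

Suppose that $A$ has at most two nonzeros per column, so $\nu\le2m$. The signs are arbitrary, which includes the bidirected networks of [3]. A transformation of Hochbaum [9] reduces this case to an ordinary generalized network of proportional size. We use the following known strongly polynomial algorithms.

i. A TVPI system with $O(m)$ inequalities in $n$ variables can be solved, or certified infeasible, in $O(mn^2(\log m+\log^2n))$ operations [2]. This implements a dual call.

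ii. Primal feasibility reduces to generalized flow maximization [17]. After capacities are replaced by nodes, the network has $O(m)$ nodes and edges, and the algorithm of [13] takes $\tilde O(m^3)$ operations. This implements a primal call.

iii. The least $t$ for which a TVPI system with right-hand side $h+th'$, $h'\ge0$, is feasible can be found in $\tilde O(mn^3)$ operations. This is the minimum ratio circuit computation of [19], which applies parametric search [12] to the parallel algorithm of [2].

**Theorem 6.1** *If $A$ has at most two nonzeros per column, then $(LP)$ and its dual can be solved by a deterministic strongly polynomial algorithm in $\tilde O(m^4n+m^2n^4)$ operations. This covers UGT with arbitrary supplies, demands and costs, and linear optimization subject to a TVPI system.*

*Proof:* Run Algorithm 4.1, using the third algorithm above to compute $\beta(\xi_C)$ exactly in step ii. Steps ii and v then take $\tilde O(mn^3)$ operations in each of the $O(mn)$ rounds. There are $O(mn\log m)$ primal calls, each taking $\tilde O(m^3)$ operations. The remaining work is bounded as in Theorem 4.2. ∎

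With only the first two algorithms, Theorem 4.2 gives the bound $\tilde O(m^4n+m^3n^3)$.

| Method | Bound |
|---|---|
| General linear programming [14, 10] | $O(m^{50})$ operations |
| Dadush, Koh, Natura, Olver and Végh [4] | $\tilde O(m^{5/2}n)$ interior point iterations per central path |
| Theorem 6.1 | $\tilde O(m^4n+m^2n^4)$ operations in total |

Table 1: Strongly polynomial bounds for UGT

The bound of [4] in Table 1 counts iterations, so a comparison depends on the cost of an iteration. Suppose we ignore initialization and rounding, and charge each iteration a single Gaussian elimination of order $n$. This gives $\tilde O(m^{5/2}n^4)$ operations. Our bound is smaller by a factor of $\min(m^{1/2},\,n^3/m^{3/2})$, up to logarithms, which is a polynomial gain when $m\le n^{2-\Omega(1)}$. The comparison assumes classical matrix arithmetic.

## 7. Concluding remarks

Cohen and Megiddo [3] drew attention to the contrast between approximating a generalized circulation and computing it exactly. The optimal value of their circulation problem with capacities $1/w_e$ is $1/\alpha(w)$, and they approximate it when $b\ge0$.

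Algorithm 4.1 shows that extending such an approximation to demands of both signs already gives an exact algorithm, with costs as well. Indeed, step iii can be replaced by a 2-approximation of $\alpha(s)$. If the value found is at most $2g$, one proceeds to step iv or v with $\Gamma=2mg$. Otherwise $\alpha(s)>g$, and one proceeds to step vi.

The number of rounds is $O(mn)$ because step vi restores all the candidates, although it is only known to make one new index accurate. We do not know whether $\tilde O(m)$ rounds suffice, either in general or for generalized networks.
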